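# Limits to approximating the maximum Red–Blue transportation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vancroonenburg, Della Croce, Goossens and Spieksma gave 1/2-approximation algorithms for the maximization variant of the Red–Blue transportation problem. Results for other problems imply that a ratio arbitrarily close to 3/4 is attainable with randomization, and that exceeding 7/8 is NP-hard. Assuming the Unique Games Conjecture, we show that attaining 0.865 is NP-hard. This holds even if supplies are 1, profits depend only on the supply node, and all supply can be sent. The reduction uses the demands to link copies of a hard instance in a tree. Under the same assumption, we locate the best ratio for $K$ colors within $1/(eK)$. Finally, we prove unconditionally that the algorithm Iterated TP + R has worst-case ratio $\Theta(1/n)$ on instances with $n$ demand nodes, for every fixed $K\ge2$. This answers a question of Vancroonenburg et al.

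*Keywords:* Transportation problem, Color constraints, Inapproximability, Unique games, Worst-case analysis

## 1. Introduction

An instance of Max-Red–Blue TP consists of a bipartite graph $(S\cup D,E)$, integer supplies $a_i$ $(i\in S)$, integer demands $b_j$ $(j\in D)$, and a profit $p_{ij}\ge0$ per unit of flow on each edge. Every supply node is red or blue. A solution is an integral flow in which node $i$ sends at most $a_i$ units, node $j$ receives at most $b_j$ units, and no demand node receives both colors. We write OPT for the maximum total profit. The $K$-color variant is defined in the same way.

The problem was introduced by Vancroonenburg, Della Croce, Goossens, and Spieksma (2014). Section 1.1 explains the questions that we take from their work and states our results. Section 1.2 compares these results with earlier ones.

### 1.1. Motivation

In the original application, supply nodes are patients, demand nodes are hospital rooms, and men and women may not share a room. Vancroonenburg et al. prove a ratio of $1/2$ for two algorithms, and $1/K$ for $K$ colors. We ask how far these ratios can be improved.

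Our main result (Theorem 1) is that, under the Unique Games Conjecture (UGC), attaining the ratio 0.865 is NP-hard. This holds even when each patient has a single priority and all patients can be accommodated. To our knowledge, it is the first bound below $7/8$ for this problem. For $K$ colors, the same conjecture makes it NP-hard to exceed $1-(1-1/K)^{K+1}$ by a constant (Theorem 2).

A third algorithm of Vancroonenburg et al., Iterated TP + R, performs best in their experiments. They prove that its ratio is at most $1/2$, list it in their conclusion among the algorithms that guarantee $1/2$, and leave its ratio for $K$ colors open. Theorem 3 shows that it has no constant guarantee, even for two colors.

### 1.2. Related literature

The optimal value of a transportation problem is a monotone submodular function of the set of available demand nodes (Nemhauser, Wolsey, & Fisher, 1978). The $K$-color problem is therefore a submodular welfare problem with $K$ players. The randomized algorithm of Feldman, Naor, and Schwartz (2011) comes arbitrarily close to the ratio $1-(1-1/K)^K$, which is $3/4$ for two colors. This ratio is optimal for general succinctly represented submodular functions unless NP = RP (Dobzinski & Vondrák, 2012), but their hard functions are not given as transportation problems. Ficker, Spieksma, and Woeginger (2021) study transportation problems with more general conflicts.

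When the demands are too large to matter, a demand node acts as a Boolean variable. A red supply node is then a positive clause, and a blue one is a negative clause. The hardness of MAX 3-SAT without mixed clauses (Guruswami & Khot, 2005) thus excludes ratios above $7/8$ unless P = NP. Likewise, Khot, Lipton, Markakis, and Mehta (2008) give the bound $1-1/e$ when $K$ is unrestricted.

For general MAX SAT, Halperin and Zwick (2001) obtained difficult instances by setting unit clauses against longer clauses, an idea that we also use. Brakensiek, Huang, Potechin, and Zwick (2026) extended their construction and excluded the ratio 0.8734 under the UGC. This is the strongest bound that we know, even with mixed clauses allowed. We get below it by using the demands.

Section 2 adapts the pairwise independence method of Austrin and Mossel (2009). The closest earlier use is by Viswanathan (2026), who applies essentially the case $K=3$ of our covering test, including its load balancing property, to allocation problems. In his instances, an agent who misses a large good collects small goods indexed by tuples. Our blue supply nodes behave similarly. The new step, in Section 3, is to replace each such good by a whole copy of the hard instance, recursively.

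## 2. Complexity of a covering problem

We use one assumption and one published theorem.

A *unique game* is a bipartite multigraph $(W\cup W',F)$ with a permutation $\pi_f$ of $[q]=\{1,\dots,q\}$ for each edge. A labeling $\lambda:W\cup W'\to[q]$ satisfies $f=(u,w)$ if $\pi_f(\lambda(w))=\lambda(u)$. The value of the game is the largest fraction of edges that a labeling satisfies.

The UGC (Khot, 2002) states that for every $\eta>0$ there is a $q$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. All nodes of $W$ may be assumed to have equal degree (Khot & Regev, 2008). A proof of the conjecture has been announced by OpenAI (2026). We keep it as an explicit assumption, which that proof would remove.

For $G:[K]^q\to[0,1]$, let $G=\sum_T G_T$ be the Efron–Stein decomposition under the uniform distribution, and put

$$\mathrm{Inf}^{\le s}_l(G)=\sum_{T\ni l,\ |T|\le s}\mathbb E[G_T^2].$$

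These influences are convex in $G$. Each is at most 1, and their sum over $l$ is at most $s$.

**Fact** (Mossel, 2010; see Theorem 2.5 in the arXiv version of Austrin & Mossel, 2009). *Let $\mu$ be a pairwise independent distribution on $[K]^k$ with uniform marginals and full support. For every $\delta>0$ there are $\tau>0$ and $s$ such that the following holds for all $q$. Draw $y^1,\dots,y^k\in[K]^q$ by drawing the columns $(y^1_l,\dots,y^k_l)$ independently from $\mu$. If $G:[K]^q\to[0,1]$ has $\mathrm{Inf}^{\le s}_l(G)<\tau$ for all $l$, then*

$$\Big|\mathbb E\prod_{i=1}^kG(y^i)-(\mathbb EG)^k\Big|\le\delta .$$

A *$K$-system* consists of a set $V$ and lists $H_1,\dots,H_K$, each containing $m$ tuples from $V^{K+1}$. Tuples and entries may repeat. We require that each $v\in V$ occurs equally often in every list, say $d_v\ge1$ times. The weight of $U\subseteq V$ is

$$\omega(U)=\frac{1}{(K+1)m}\sum_{v\in U}d_v ,$$

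so that $\omega(V)=1$.

**Lemma 1.** *Assume the UGC. For fixed $K\ge2$ and $0<\varepsilon<1$, it is NP-hard to distinguish the following two kinds of $K$-systems.*

> **Yes:** *There is a partition $V_1,\dots,V_K$ of $V$ with $\omega(V_c)=1/K$ for all $c$. Moreover, for each $c$ there are numbers $z_{ev}\ge0$ $(e\in H_c,\ v\in V_c)$, zero unless $v$ occurs in $e$, such that*
> $$\sum_v z_{ev}\le1\quad\forall e,\qquad \sum_e z_{ev}\le\frac{K}{K+1}d_v\quad\forall v,\qquad \sum_{e,v}z_{ev}\ge(1-\varepsilon)m. \tag{1}$$
>
> **No:** *For every $c$ and every $U\subseteq V$, at least $(\omega(U)^{K+1}-\varepsilon)m$ tuples of $H_c$ have all their entries in $U$.*

**Proof.** Put $k=K+1$. For a color $c$, draw a vector in $[K]^k$ as follows. With probability $1/K^2$, all positions equal $c$. Otherwise, one uniformly chosen position equals $c$, and the others are independent and uniform on $[K]\setminus\{c\}$.

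A given position equals $c$ with probability $1/K^2+(1-1/K^2)/k=1/K$. Two given positions both equal $c$ with probability $1/K^2$. Hence the positions are uniform and pairwise independent. Fix a rational $\gamma\in(0,\varepsilon/2]$, and replace the vector by a uniform one with probability $\gamma$. The resulting distribution $\mu_c$ is symmetric in the positions and meets the conditions of the Fact. Choose $\tau$ and $s$ that work for all $c$ with $\delta=\varepsilon/2$, and let

$$\eta=\min\{\varepsilon/(2k),\ \varepsilon\tau^2/(8s)\}.$$

Given a unique game without isolated nodes, put $V=W'\times[K]^q$. Write $y\circ\pi$ for the string whose $l$th entry is $y_{\pi(l)}$. For each $c$, consider the following experiment.

1. Choose $u\in W$ uniformly, and choose $k$ edges $f_i=(u,w_i)$ at $u$ independently and uniformly.
2. Draw $y^1,\dots,y^k$ with independent columns from $\mu_c$.
3. Output the tuple with entries $(w_i,\,y^i\circ\pi_{f_i})$, $i\in[k]$.

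The probabilities of all outcomes have a common denominator $m$ of polynomial size. Let $H_c$ list the outcomes with the corresponding multiplicities. Every entry consists of the endpoint in $W'$ of a uniform edge and an independent uniform string. This distribution depends on neither $c$ nor $i$. We therefore have a $K$-system in which every entry has distribution $\omega$.

First, suppose that $\lambda$ satisfies at least a fraction $1-\eta$ of the edges. Put $V_c=\{(w,y):y_{\lambda(w)}=c\}$, so that $\omega(V_c)=1/K$. Call an outcome *good* if all its edges $f_i$ are satisfied. In a good outcome, the positions with an entry in $V_c$ form the set $J=\{i:y^i_{\lambda(u)}=c\}$. Give each of these positions the share $1/|J|$. All other shares, including those in outcomes that are not good, are zero. Let $z_{ev}$ be the total share of the positions of $e$ that hold $v$.

The first condition in (1) is immediate. The third holds because an outcome is good and has $J\ne\emptyset$ with probability at least $1-k\eta-\gamma$. For the second, condition on $u$, the edges, and $y^i$. These data determine the $i$th entry. Since the columns are independent and $\mu_c$ is symmetric, the expected share of position $i$ is then either zero or

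$$\mathbb E\big[\,1/|J|\ \big|\ i\in J\,\big]=\frac{\Pr[J\neq\emptyset]/k}{1/K}\le\frac Kk .$$

Summing over the occurrences of $v$ gives the second condition.

Next, suppose that the game has value at most $\eta$, and fix $U\subseteq V$. Let $g_w(y)$ be the indicator of $(w,y)\in U$. Let $G_u(y)$ be the average of $g_w(y\circ\pi_f)$ over the edges $f=(u,w)$ at $u$. Then $\mathbb E_u\mathbb EG_u=\omega(U)$, and the fraction of tuples of $H_c$ inside $U$ equals $\mathbb E_u\mathbb E\prod_iG_u(y^i)$.

Let $\theta$ be the fraction of nodes $u$ that have a label $l_u$ with $\mathrm{Inf}^{\le s}_{l_u}(G_u)\ge\tau$. By convexity, at least a fraction $\tau/2$ of the edges $f=(u,w)$ at such a node satisfy

$$\mathrm{Inf}^{\le s}_{\pi_f^{-1}(l_u)}(g_w)\ge\tau/2 .$$

Each $g_w$ has at most $2s/\tau$ labels of influence at least $\tau/2$. Give $w$ a uniformly random one of them, if there is one, and give $u$ the label $l_u$. In expectation, this satisfies at least a fraction $\theta\tau^2/(4s)$ of the edges. Thus $\theta\le\varepsilon/2$. Applying the Fact to all other nodes $u$, and then Jensen's inequality, we obtain

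$$\mathbb E_u\mathbb E\prod_iG_u(y^i)\ \ge\ \mathbb E_u(\mathbb EG_u)^k-\varepsilon\ \ge\ \omega(U)^k-\varepsilon .\qquad\square$$

## 3. Inapproximability of Max-Red–Blue TP

### 3.1. Two colors

**Theorem 1.** *Assume the UGC. Consider instances of Max-Red–Blue TP with $a_i=1$ for all $i\in S$ and $p_{ij}=p_i$ for all $(i,j)\in E$, where the $p_i$ are integers bounded by an absolute constant. It is NP-hard to distinguish instances in which all supply can be sent from instances with $\mathrm{OPT}<0.865\sum_ip_i$.*

We first describe the idea informally. Take the 5-tuples of a 4-system, with a room for every element. Give each tuple a red patient who accepts any of its rooms, and give each room blue patients of its own. In a yes-instance, three quarters of the rooms can be blue while almost all red patients are placed. In a no-instance, making a fraction $r$ of the rooms blue places at most about $1-r^5$ of the red patients. Balancing $1-r^5$ against $4r/3$ gives only 0.877.

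To gain more, we attach a further copy of the instance to every tuple. Blue patients whose own room is red may move to the copies attached to the tuples containing that room. In a no-instance, they can lose in two ways. A copy needs extra red rooms to serve its own red patients, which leaves less blue capacity. In addition, a copy attached to an entirely blue tuple is accessible to no displaced patient. Profits increase with the depth of a copy, so that the demands restrict the incoming patients while the copy's own patients take up almost no space.

**Proof.** Let $M=10^4$, $\varepsilon=1/M$ and $L=1000$. Apply Lemma 1 with $K=4$, and keep only the list $H=H_1$. Note that $\sum_vd_v=5m$. We refer to demand nodes as rooms, and we initially allow supplies greater than 1.

*Construction.* For $0\le\ell<L$, put

$$N_\ell=(3Mm)^{L-\ell},\qquad P_\ell=(3M)^\ell .$$

A *ward* of level $\ell$ is a sequence $t$ of $\ell$ members of the list $H$. There are $m^\ell$ such wards. If $\ell<L-1$, the children of $t$ are the wards $te$ with $e\in H$. Every ward contains the nodes in Table 1.

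**Table 1.** Nodes of a ward $t$ of level $\ell$.

| Node | Supply or demand | Profit per unit |
|---|---|---|
| Room $(t,v)$, for $v\in V$ | $4(M+1)d_vN_\ell$ | |
| Red node $\rho(t,e)$, for $e\in H$ | $5N_\ell$ | $4P_\ell$ |
| Blue node $\beta(t,v)$, for $v\in V$ | $4d_vN_\ell$ | $P_\ell$ |

Join $\rho(t,e)$ to the rooms $(t,v)$ for which $v$ occurs in $e$. Join $\beta(t,v)$ to its own room $(t,v)$, and to all rooms of every child $te$ for which $v$ occurs in $e$.

The red supply of level $\ell$ totals $T_\ell=5m^{\ell+1}N_\ell$, and the blue supply totals $4T_\ell$. For each level and each color, add a *reserve room* joined to exactly the supply nodes of that level and color. Its demand is the integer $\varepsilon T_\ell$, except that the blue reserve room of level $L-1$ has demand $T_{L-1}$.

On every level, the supply of each color is worth

$$Z=4T_\ell P_\ell=20m^{L+1}(3M)^L .$$

The entire supply is therefore worth $2LZ$. Since $L$ and $M$ are constants, the number of nodes and the total supply are polynomial in $m$. We may thus split all supply nodes into nodes of supply 1, which changes neither the optimum nor whether all supply can be sent.

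*Yes-instances.* In every ward $t$, make room $(t,v)$ red if $v\in V_1$, and blue otherwise. Give each reserve room the color of its neighbors. With the colors fixed, we have a transportation problem with integer data. It therefore suffices to send all supply fractionally. Consider a ward $t$ of level $\ell$.

Node $\rho(t,e)$ sends $5N_\ell z_{ev}$ units to room $(t,v)$. By (1), this room receives at most $4d_vN_\ell$ units. At most $\varepsilon T_\ell$ red units remain on level $\ell$, and they fit into the reserve room.

For $v\notin V_1$, node $\beta(t,v)$ sends all its supply to its own room. For $v\in V_1$ and $\ell<L-1$, it sends $5N_\ell z_{ev}$ units to each child $te$. By (1), this does not exceed its supply, and each child receives at most $5N_\ell$ units in total.

Divide these units among the blue rooms $(te,v')$ in proportion to $d_{v'}$. Since $\sum_{v'\notin V_1}d_{v'}=15m/4$, room $(te,v')$ receives from ward $t$ at most

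$$\frac{5N_\ell\,d_{v'}}{15m/4}=4Md_{v'}N_{\ell+1}$$

units. Together with the $4d_{v'}N_{\ell+1}$ units from $\beta(te,v')$, this is within its demand.

The nodes $\beta(t,v)$ with $v\in V_1$ have total supply $5mN_\ell$ per ward, and hence $T_\ell$ per level. For $\ell<L-1$, at most $\varepsilon T_\ell$ of this supply remains. On the last level, $T_{L-1}$ remains. In both cases the reserve room takes the remainder, so all supply is sent.

*No-instances.* Fix any solution. For a ward $t$, let $U_t$ be the set of all $v$ for which room $(t,v)$ receives no red flow, and put $r_t=\omega(U_t)$. Say that $e\in H$ is *hit* in $t$ if it has an entry outside $U_t$. By Lemma 1, the fraction $h_t$ of tuples that are hit in $t$ satisfies

$$h_t\le1-r_t^5+\varepsilon. \tag{2}$$

Call a child $te$ *active* if $e$ is hit in $t$. The ward of level 0 is not active. Let $\chi_t=1$ if $t$ is active, and $\chi_t=0$ otherwise.

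The reserve rooms yield a profit of at most $(1.25\,\varepsilon L+1/4)Z$. We charge all other flow to wards. A ward $t$ of level $\ell$ is charged for three kinds of flow, whose profit we measure in units of $Z/m^\ell=20mN_\ell P_\ell$.

1. *Flow from its red nodes.* Node $\rho(t,e)$ can send flow into $t$ only if $e$ is hit. This profit is at most $h_t$.
2. *Flow from its blue nodes $\beta(t,v)$ with $v\in U_t$, into any ward.* The entire supply of these nodes is worth $r_t$.
3. *Flow into $t$ from nodes $\beta(t',v)$ with $v\notin U_{t'}$, where $t'$ is the parent of $t$.* Such a node is adjacent to rooms of $t$ only if $t$ is active. It can use only rooms indexed by $U_t$, whose total demand is $20(M+1)mN_\ell r_t$. Each unit earns $P_{\ell-1}=P_\ell/(3M)$, so this profit is at most $\chi_t(1+\varepsilon)r_t/3$.

A node $\beta(t',v)$ with $v\notin U_{t'}$ cannot use its own room. Hence all flow has been counted. The charge of $t$ is at most

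$$\phi_t=h_t+(1+\chi_t/3)\,r_t+\varepsilon/3. \tag{3}$$

We claim that, for all $r\ge0$ and $\chi\in\{0,1\}$,

$$1.22(1-r^5)+(1+\chi/3)\,r\le1.7294+0.22\chi. \tag{4}$$

Indeed, for $\sigma>0$ the maximum of $\sigma r-1.22r^5$ over $r\geq 0$ is $0.8\,\sigma(\sigma/6.1)^{1/4}$. For $\sigma=1$ it is below $0.5094$, since $6.1\cdot0.6365^4>1$. For $\sigma=4/3$ it is below $0.7294$, since $6.1\cdot0.6838^4>4/3$. This proves (4).

Write $h_t=1.22h_t-0.22h_t$ in (3), and apply (2) to the first term. By (4),

$$\phi_t\le1.7294+1.6\,\varepsilon+0.22(\chi_t-h_t). \tag{5}$$

Let $\bar\chi_\ell$ and $\bar h_\ell$ be the averages of $\chi_t$ and $h_t$ over level $\ell$. Active children correspond to hit tuples, so $\bar\chi_{\ell+1}=\bar h_\ell$. Consequently,

$$\sum_{\ell=0}^{L-1}(\bar\chi_\ell-\bar h_\ell)=\bar\chi_0-\bar h_{L-1}\le0 .$$

The profit charged to a level is at most $Z$ times its average of $\phi_t$. Summing (5) over the levels and adding the reserve rooms gives

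$$\frac{\mathrm{OPT}}{2LZ}\le0.8647+1.425\,\varepsilon+\frac1{8L}<0.865 .\qquad\square$$

**Corollary 1.** *If the UGC holds and $\mathrm P\ne\mathrm{NP}$, then Max-Red–Blue TP has no polynomial-time 0.865-approximation algorithm, even on instances in which all supply can be sent.*

Theorem 1 remains true if total supply must equal total demand. In a yes-instance, the red rooms carry exactly one quarter of the demand of each ward, so the unused demand of each color is known in advance. Add that many unit supply nodes of each color, with profit zero and adjacent to all rooms. Yes-instances then admit a flow that meets every supply and every demand exactly, while OPT is unchanged.

### 3.2. The generalization to $K$ colors

For more colors, a direct use of Lemma 1 already comes close to the known algorithm.

**Theorem 2.** *Assume the UGC. For fixed $K\ge2$ and $\delta>0$, it is NP-hard to approximate the $K$-color variant within $1-(1-1/K)^{K+1}+\delta$, even if all supplies and profits are 1.*

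**Proof.** Given a $K$-system, create a demand node with demand $m$ for each $v\in V$. For each $e\in H_c$, create a unit supply node of color $c$, joined with profit 1 to the entries of $e$.

In a yes-instance, give the nodes of $V_c$ color $c$. By (1), $\mathrm{OPT}\ge(1-\varepsilon)Km$.

In a no-instance, fix a solution, and let $U_c$ be the set of demand nodes that receive no flow of color $c$. Then $\sum_c\omega(U_c)\ge K-1$. By convexity, the value of the solution is at most

$$m\sum_c\big(1-\omega(U_c)^{K+1}+\varepsilon\big)\le Km\big(1-(1-1/K)^{K+1}+\varepsilon\big).$$

Taking $\varepsilon$ sufficiently small proves the theorem. □

The bound $1-(1-1/K)^{K+1}$ exceeds the ratio of Feldman et al. (2011) by $(1-1/K)^K/K<1/(eK)$.

## 4. The worst case of Iterated TP + R

Iterated TP + R starts with all demand nodes uncolored. In each round, it solves the transportation problem on the current graph, ignoring the color constraints. Among all pairs of an uncolored demand node and a color, it selects one for which the flow of that color into that node earns the most. It gives the node this color and deletes the node's edges to supply nodes of other colors. When all demand nodes are colored, it returns an optimal flow on the remaining graph. For two colors, this is Algorithm 3 of Vancroonenburg et al. (2014). We denote the value of its output by ALG.

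**Theorem 3.** *For $K\ge2$ colors and $n\ge3$ demand nodes, the worst-case ratio of Iterated TP + R satisfies*

$$\frac1{(K-1)n+1}\ \le\ \inf\frac{\mathrm{ALG}}{\mathrm{OPT}}\ \le\ \frac2n .$$

*The upper bound holds under every tie-breaking rule, using only two colors and $b_j=3$ for all $j\in D$.*

**Proof.** The first transportation problem has value at least OPT, and the last has value ALG. The flow of the pair selected in any round is by itself feasible for the last problem, so it earns at most ALG. Each other color earns no more than that at the selected node. Hence each of the $n$ rounds lowers the optimal value by at most $(K-1)\mathrm{ALG}$. This gives the lower bound.

For the upper bound, take an integer $C\ge10n$ and demand nodes $1,\dots,n$, each with demand 3. The supply nodes are as follows.

- There are two *heavy* red nodes, each with supply 1. One is joined to all odd $j$, and the other to all even $j$. Their profit at $j$ is $2C+3j$.
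- For $3\le j\le n$, a red node $g_j$ has supply 1. It is joined to $j$ with profit $10n+4$, and to $j-1$ with profit $10n$.
- For $3\le j\le n$, a blue node has supply 2. It is joined only to $j$, with profit $C$.

Sending the heavy nodes to 1 and 2, together with all blue supply, shows that $\mathrm{OPT}\ge2Cn$.

Suppose that, for some $k$ with $2\le k<n$, the nodes $3,\dots,k$ have been colored red and the nodes $k+1,\dots,n$ are uncolored. Nodes 1 and 2 may be red or uncolored. This holds initially with $k=2$. Let $x^k$ be the flow that sends the heavy nodes to $k$ and $k+1$, node $g_{k+1}$ to $k$, every other $g_j$ to $j$, and all blue supply that still has an edge. This flow is feasible. We claim that it is the unique optimum of the current transportation problem. Since the polytope is integral, it suffices to compare integral flows.

Split each profit into a base, equal to $2C$, $10n$ or $C$ respectively, and a bonus. The bonuses of any flow total at most $3(2n-1)+4(n-2)<10n$, whereas every base is at least $10n$. An optimal flow must therefore, like $x^k$, send every unit that still has an edge.

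The blue flow then leaves one unit of demand at each of $k+1,\dots,n$. The nodes $g_{k+2},\dots,g_n$ use all but one of these units. Hence at most one heavy node is sent beyond $k$, and there are two cases.

- If neither is, the bonus is at most $4(n-2)+6k-3$.
- If one is sent to $j>k$, then $g_j,g_{j-1},\dots,g_{k+1}$ are successively forced to their lower neighbors. The bonus is at most
$$3j+3k+4(n-2)-4(j-k)=4(n-2)+6k-(j-k).$$

The maximum is $4(n-2)+6k-1$, and only $x^k$ attains it. This proves the claim.

In $x^k$, the red flow earns more than $2C$ at nodes $k$ and $k+1$. Every other pair of a node and a color earns at most $2C$. The algorithm thus colors one of these two nodes red, and it can choose $k$ only if $k=2$. By induction, it colors all of $3,\dots,n$ red, and its output contains no blue flow. Therefore $\mathrm{ALG}\le4C+10n^2$, and

$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\frac2n+\frac{5n}C .$$

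Letting $C$ tend to infinity completes the proof. □

## 5. Conclusion

Under the UGC, it is NP-hard to improve the ratio for Max-Red–Blue TP to 0.865, even when all supply can be sent. For $K$ colors, the same assumption leaves room for an improvement of less than $1/(eK)$ over the submodular welfare algorithm. Independently of any assumption, Iterated TP + R has ratio $\Theta(1/|D|)$ for fixed $K\ge2$.

We have not determined the best ratio for two colors, and we do not claim that 0.865 is tight. Our reduction also relies on profits that differ between levels. It would be interesting to know whether $7/8$ is attainable when all profits are equal.
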